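\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\im}{\mathbf{i}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ld}{\mathrm{load}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\gate}{\mathrm{gate}}
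\newcommand{\lock}{\mathrm{lock}}
\newcommand{\sel}{\mathrm{sel}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}

\title{The Cost of Missing Derivatives in Nonconvex Optimization:\\
Nearly Tight Bounds for Smoothness Order at Least Four}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the $p$th derivative of a nonconvex function is $L_p$-Lipschitz and the initial gap is $\Delta_f$, tensor methods find an $\eps$-stationary point with $\cO(K)$ calls to a $p$th-order oracle, where $K=\Delta_fL_p^{1/p}\eps^{-(p+1)/p}$. He and Zhang recently showed that for $p=3$, if the Hessian is also Lipschitz, gradients and Hessians give the same bound up to a logarithm, with no dependence on the dimension $d$. We determine the cost of missing derivatives for every $p\ge4$ and every oracle order $0\le q<p$. On the standard class, in which only the $p$th derivative has a prescribed Lipschitz constant, and for $1\le K\le\mathrm{poly}(d)$, the complexity with an exact oracle of order $q$ is
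\[
d^{\,p-q}+d^{\,(p-q)(p-q+1)/(2p)}\,K
\]
up to a factor $d^{o(1)}$. The upper bound is deterministic, and the lower bound holds for all randomized algorithms. For $p=4$, the factor multiplying $K$ is $d^{5/2}$ with function values, $d^{3/2}$ with gradients, and $d^{3/4}$ with Hessians. The lower bound hides a long path in a nearly Gaussian tensor and uses a quartic polynomial to force every stationary point to encode the end of that path.
\end{abstract}

\medskip
{\bf Keywords:} nonconvex optimization; tensor methods; finite differences; randomized algorithms; oracle complexity.

\medskip
{\bf MSC Classification (2020):} 90C26, 90C56, 90C60, 68Q17.

\section{Introduction}\label{sec:introduction}
Higher-order smoothness makes stationary points easier to find. Suppose that $f:\bR^d\to\bR$ has an $L_p$-Lipschitz $p$th derivative and that $f(0)-\inf f\le\Delta_f$. Regularized Taylor models of order $p$ then produce a point with $\|\nabla f(x)\|\le\eps$ after $\cO(K)$ oracle calls \citep{birgin2017}, where
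\begin{equation}\label{eq:K}
K\coloneqq\Delta_fL_p^{1/p}\eps^{-(p+1)/p}.
\end{equation}
This is optimal in high dimension \citep{carmon2020}. Each call, however, must return all derivatives up to order $p$, while applications usually supply function values, gradients, or at best Hessians. It is therefore natural to ask what the rate $K$ costs when the oracle stops at an order $q<p$.

Finite differences give one answer. Rebuilding the $p$th derivative takes $\cO(d^{p-q})$ calls, and this cost can be spread over many iterations, as with lazy Hessians \citep{doikov2023}. For $q=p-1$, \citet{doikov2026} obtained the bound $\cO(d+d^{1/p}K)$ in this way. For $q=p-2$, \citet{kabgani2026} proposed refreshing the two missing tensors at different rates.

For small $p$, one can do better than these schemes. When $p=2$, \citet{adil2025} reduced the dimension factor for gradient oracles from $d^{1/2}$ to $d^{1/3}$, up to logarithms. When $p=3$, the proximal point Newton method of \citet{he2026} removes the dimension factor altogether: it uses $\cO(K)$ Hessians, up to a logarithm that involves the Lipschitz constant of the Hessian. These results suggest that reconstructing tensors might be wasteful at every order.

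Existing lower bounds do not settle this question. The first-order bounds of \citet{carmon2021} and \citet{zhou2026}, and their extension to randomized algorithms by \citet{zhang2026}, concern dimension-free rates and let $d$ grow as needed. The results of \citet{hollender2023} and \citet{zhousugiyama2026} concern fixed dimension. Randomization is a particular obstacle. A function that is hard because derivatives are missing must hide its information in polynomial terms. Such terms cannot be flat near unexplored points, so a single query at a random point may expose all of their directions.

In this paper, we show that the savings available for $p\le3$ disappear at $p=4$. Let
\begin{equation}\label{eq:alpha}
\alpha(p,q)\coloneqq\frac{(p-q)(p-q+1)}{2p}.
\end{equation}
For all $p\ge4$ and $0\le q<p$, and for $1\le K\le\mathrm{poly}(d)$, we prove that the randomized oracle complexity is $d^{p-q}+d^{\alpha(p,q)}K$ up to a factor $d^{o(1)}$ (Theorem~\ref{thm:main}). Table~\ref{tab:rates} lists the three most common oracles. The result concerns the class used by \citet{birgin2017} and \citet{carmon2020}, in which the lower derivatives have no prescribed bounds, and our hard functions make use of this freedom. The upper bound is a direct extension of the lazy and multi-rate schemes above. The main contribution is the lower bound, which shows in particular that the factor $d^{1/p}$ of \citet{doikov2026} is essentially optimal for $p\ge4$.

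\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lll}
\hline
Oracle & General $p\ge4$ & $p=4$\\
\hline
Function values ($q=0$) & $d^{p}+d^{(p+1)/2}K$ & $d^4+d^{5/2}K$\\
Gradients ($q=1$) & $d^{p-1}+d^{(p-1)/2}K$ & $d^3+d^{3/2}K$\\
Hessians ($q=2$) & $d^{p-2}+d^{(p-1)(p-2)/(2p)}K$ & $d^2+d^{3/4}K$\\
\hline
\end{tabular}
\caption{Oracle complexity up to a factor $d^{o(1)}$, for $1\le K\le\mathrm{poly}(d)$.}\label{tab:rates}
\end{table}

The proof draws on several earlier ideas. Gaussian perturbations are used against exact oracles by \citet{zhang2026}. Spreading a secret over random places of a large table is the principle of the bounded-storage model \citep{maurer1992}, and periodically reweighted Gaussians appear in continuous LWE \citep{bruna2021}. Paths are embedded in continuous potentials by \citet{hubacek2017}, and circuits are simulated by squared penalties by \citet{fearnley2024}. We add two ingredients. The first is an encoding that can be read at low precision but is invisible to any small fraction of adaptive linear measurements. The second is a multiscale embedding in which different arguments of one hidden tensor move at different speeds.

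\section{Preliminaries}\label{sec:preliminaries}
We use $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_{\op}$ for the operator norm of a multilinear form. The imaginary unit is $\im$, and $[n]=\{1,\dots,n\}$. Scalar functions act on vectors coordinatewise. The notation $\tO(\cdot)$ hides powers of $\log d$, and $o(1)$ refers to $d\to\infty$. We work under the following assumption.

\begin{assumption}\label{ass:smooth}
The function $f:\bR^d\to\bR$ is $p$ times differentiable, $f(0)-\inf f\le\Delta_f$, and $\|\nabla^pf(x)-\nabla^pf(y)\|_{\op}\le L_p\|x-y\|$ for all $x,y\in\bR^d$.
\end{assumption}

A call to the oracle of order $q$ returns $(f(x),\nabla f(x),\dots,\nabla^qf(x))$ exactly. An algorithm chooses its queries and its output as measurable functions of the previous answers and a random seed. Only oracle calls are counted. Let $\mathsf N_{p,q}(d,K)$ be the smallest number of calls with which some algorithm outputs a point satisfying $\|\nabla f(x)\|\le\eps$, with probability at least $2/3$, for every $f$ satisfying Assumption~\ref{ass:smooth}. The rescalings $f\mapsto c_1f(c_2\,\cdot)$ show that this number depends on $(\Delta_f,L_p,\eps)$ only through $K$, and that it is nondecreasing in $K$.

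The lower bound uses two facts, both proved in Appendix~\ref{app:gaussian}. The first is a classical property of random subspaces \citep{kashin1977}.

\begin{lemma}\label{lem:kashin}
There is an absolute constant $\kappa>0$, a negative power of two, with the following property. If $D$ is a sufficiently large power of two and $D'\le\kappa D$, then there is a matrix $H\in\bR^{D'\times D}$ with orthonormal rows such that, for every $\omega\in\bR^{D'}$, the squares of any $\kappa D$ coordinates of $H^\top\omega$ sum to at most $\|\omega\|^2/10$.
\end{lemma}

The second says that a quadratic function of a Gaussian vector stays random after linear measurements. The bound depends only on the diagonal of the measured projector.

\begin{lemma}\label{lem:phase}
Let $\Pi$ be an orthogonal projector, and let $Z$ be a Gaussian vector with arbitrary mean and covariance $I-\Pi$. For all real numbers $\lambda_e$, we have
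\[
\Big|\bE\exp\Big(\im\sum_e\lambda_eZ_e^2\Big)\Big|\le\prod_e(1+4\lambda_e^2)^{-1/4+\Pi_{ee}/2}.
\]
\end{lemma}

\paragraph{Organization.} Section~\ref{sec:upper} proves the upper bound. Section~\ref{sec:memory} hides a path in a random tensor and shows that it can only be followed step by step. Section~\ref{sec:function} turns this tensor into an objective function and proves the lower bound.

\section{The Multi-Rate Finite-Difference Method}\label{sec:upper}
The method keeps a polynomial model $P$ of degree $p$ and refreshes each derivative at a frequency inversely proportional to its cost. Let $1\le q<p$. For $1\le j\le p$, define periods and error bounds by
\begin{equation}\label{eq:periods}
M_j=d^{\max\{j-q,0\}},\qquad E_{p+1}=L_p,\qquad E_j=2M_jrE_{j+1},
\end{equation}
where the radius $r$ is chosen so that $E_1=\eps/3$. Since $\prod_jM_j=d^{p\alpha(p,q)}$, we have $r=\frac12d^{-\alpha(p,q)}(\eps/(3L_p))^{1/p}$.

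\begin{algorithm}[h]
\caption{Multi-Rate Finite-Difference Method}\label{alg:multirate}
\begin{algorithmic}[1]
\State \textbf{Initialization:} $x^0=0$, $P=0$, and the parameters in \eqref{eq:periods}.
\For{$s=0,1,2,\ldots$}
  \State Let $j\le p$ be the largest order such that $M_j$ divides $s$.
  \State For $1\le i\le j$, estimate $\nabla^if(x^s)$ by a symmetric tensor with error at most $E_i/2$.
  \State Add a polynomial of degree at most $j$ to $P$ so that $P$ matches these estimates at $x^s$.
  \If{some $x$ with $\|x-x^s\|\le r$ satisfies $\|\nabla P(x)\|\le\eps/2$}
    \State \Return $x$.
  \EndIf
  \State Obtain $x^{s+1}$ by following $\dot x=-\nabla P(x)/\|\nabla P(x)\|$ from $x^s$ for time $r$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:model}
Under Assumption~\ref{ass:smooth}, the model of iteration $s$ satisfies $\|\nabla^j(f-P)(x)\|_{\op}\le E_j$ whenever $1\le j\le p$ and $\|x-x^s\|\le r$.
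\end{lemma}
\begin{proof}
We use downward induction on $j$. Let $s'\le s$ be the last multiple of $M_j$. The updates in iterations $s'+1,\dots,s$ have degree less than $j$, so they do not change $\nabla^jP$. The error at $x^{s'}$ is at most $E_j/2$. The polygonal path $x^{s'},\dots,x^s,x$ has length at most $M_jr$, and each of its segments lies in the ball of the corresponding iteration. Along this path, $\nabla^j(f-P)$ is $E_{j+1}$-Lipschitz, by Assumption~\ref{ass:smooth} if $j=p$ and by induction otherwise. The error at $x$ is thus at most $E_j/2+M_jrE_{j+1}=E_j$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $p\ge2$ and $0\le q<p$. Under Assumption~\ref{ass:smooth}, a deterministic algorithm finds an $\eps$-stationary point with at most $C_p(d^{p-q}+d^{\alpha(p,q)}K)$ calls to the oracle of order $q$, where $C_p$ depends only on $p$.
\end{theorem}
\begin{proof}
Let $q\ge1$. By Lemma~\ref{lem:model}, a point returned by Algorithm~\ref{alg:multirate} has gradient norm at most $\eps/2+\eps/3$. In every other iteration, $f$ decreases along the flow at rate at least $\eps/2-\eps/3$. There are therefore at most $1+6\Delta_f/(\eps r)=\cO(1+d^{\alpha(p,q)}K)$ iterations.

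For $i>q$, the tensor $\nabla^if$ consists of $\cO(d^{i-q})$ mixed partial derivatives of $\nabla^qf$, each involving at most $i-q$ coordinates. We estimate each of them by interpolation on a grid of mesh $h$ with $p+1$ nodes in each of these coordinates. This takes $\cO(1)$ calls and is exact when $f$ is a polynomial of degree $p$. By Taylor's theorem, the error in each entry is $\cO(L_ph^{p+1-i})$, so a small $h$ gives the required accuracy. An update of order $j$ thus costs $\cO(M_j)$ calls. It occurs only at multiples of $M_j$, so the total cost is $\cO(M_p)$ plus $\cO(1)$ per iteration.

For $q=0$, we use the parameters of $q=1$. An update of order $j$ then costs $\cO(d^j)=\cO(dM_j)$ calls, and $\alpha(p,0)=\alpha(p,1)+1$.
\end{proof}

\section{Hiding a Path in a Gaussian Tensor}\label{sec:memory}
We now turn to the lower bound. Fix $p\ge4$ and $1\le q<p$, and put $m=p-q$. The case $q=0$ will use the construction for $q=1$. Fix an integer $\nu\ge2p+20$, put $\nu'=\nu-2q-3$, and fix an integer $k\ge m\nu'$. From now on, constants may depend on $p,\nu,k$, and $d$ is sufficiently large. Let $B$ be the largest power of two with $B^\nu\le d$, and set
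\begin{equation}\label{eq:parameters}
D=B^{\nu-2},\quad N=B^{\nu'},\quad T=B^k,\quad D_0=TD/N^{m+1},\quad \ell=\lceil\log d\rceil^6 .
\end{equation}
For large $\nu$, both $D$ and $N$ are close to $d$ on a logarithmic scale, and $B$ is a small power of $d$. The choice of $\nu'$ gives
\begin{equation}\label{eq:bandwidth}
\frac ND\cdot\frac{(d+1)^q}{D^q}=\cO(1/B).
\end{equation}

\subsection{The memory design}
A \emph{location} is a tuple $\pi=(\pi_0,\dots,\pi_m)\in[D_0]\times[D]^{m-1}\times[D^q]$. The \emph{memory} consists of $\ell$ arrays $\cT^1,\dots,\cT^\ell$. Each array stores a \emph{fiber} $\cT^i[\pi]\in\bR^D$ at every location. Equivalently, $\cT^i$ is a multilinear form on $\bR^{D_0}\times(\bR^D)^p$. An \emph{address} $a=(\pi^1,\dots,\pi^\ell)$ selects one fiber from each array.

We draw a random sequence of addresses as follows. Take a rooted tree of depth $m+1$ whose root has $T/N^m$ children and whose other internal nodes have $N$ children. Number its leaves $1,\dots,T$ from left to right. Independently for each $i\in[\ell]$ and each node of depth $\mu\le m$, give the children of that node distinct, uniformly random values of the component $\pi_\mu$. At most half of the available values are used. The labels on the way to leaf $t$ form a location $\pi_t^i$, and we put $a_t=(\pi_t^i)_{i\in[\ell]}$. Different leaves use different fibers, and component $\mu$ is constant on aligned blocks of $N^{m-\mu}$ leaves.

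For $0\le t\le T$, the \emph{record} $\rho_t\in\{\pm1\}^n$ is the binary encoding of $(t,a_t,a_{t+1})$, where $a_0$ and $a_{T+1}$ are fixed dummy values. We call its three fields the time, the current address, and the next address. Its length is $n=\Theta(\ell\log d)$.

We store $\rho_t$ at the address $a_t$ by biasing many oscillating functions of the fibers. Let $J=\lfloor D/n^4\rfloor$, and take $H\in\bR^{nJ\times D}$ from Lemma~\ref{lem:kashin}. The \emph{phases} and the \emph{reading} of an address $a$ are
\begin{equation}\label{eq:reading}
\big(S_{l,c}(a)\big)_{l\in[n],\,c\in[J]}=n\sum_{i=1}^\ell H\big(\cT^i[\pi^i]^2\big),\qquad R_l(a)=\frac2J\sum_{c=1}^J\cos S_{l,c}(a),
\end{equation}
where the square is coordinatewise. Under the reference law $\bP_0$, the addresses are drawn as above, and the entries of the memory are independent standard Gaussians, independent of the addresses. The \emph{planted law} $\bP$ has density proportional to $W_1\cdots W_T$ with respect to $\bP_0$, where
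\[
W_t=\prod_{l\in[n]}\prod_{c\in[J]}\big(1+\rho_{t,l}\cos S_{l,c}(a_t)\big).
\]

\subsection{Information analysis}
We first show that the phases behave like independent uniform angles, as long as only a small fraction of each address has been measured.

\begin{lemma}\label{lem:uniform}
Consider at most $T$ addresses, no two of which share a fiber. Let the memory be Gaussian with arbitrary mean and covariance $I-\Pi$, where the diagonal of the orthogonal projector $\Pi$ has average at most $\kappa$ on the entries of each of these addresses. For each of their phases $S$, let $P_S$ be a trigonometric polynomial of degree at most $2$, with constant term $1$ and coefficients of modulus at most $10$. Then
\[
\bE\prod_SP_S(S)=1+o(1),
\]
uniformly in all these choices. The same holds if each address consists of one fiber instead of $\ell$.
\end{lemma}
\begin{proof}
Consider one address $a$ and a frequency $\omega\in\{-2,\dots,2\}^{nJ}$. With $\lambda=nH^\top\omega$, we have $\inner{\omega}{S(a)}=\sum_{i,e}\lambda_e\cT^i[\pi^i]_e^2$. Outside the $\kappa D$ largest coordinates of $\lambda$, we have $4\lambda_e^2\le16n^3J/(\kappa D)\le1$. Let $\bar\Pi_e\in[0,1]$ be the average, over the fibers of $a$, of the diagonal entry of $\Pi$ at position $e$. Then $\sum_e\bar\Pi_e\le\kappa D$, and Lemma~\ref{lem:kashin} gives
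\[
\sum_e\log(1+4\lambda_e^2)\ge1.8\|\lambda\|^2,\qquad\sum_e\bar\Pi_e\log(1+4\lambda_e^2)\le0.4\|\lambda\|^2 .
\]
Hence the entries of $a$ contribute a factor of at most $\exp(-n^2\|\omega\|^2/4)$ to the bound in Lemma~\ref{lem:phase}. The factors of different addresses multiply. Expanding the product into Fourier modes yields
\[
\Big|\bE\prod_SP_S(S)-1\Big|\le\big(1+40\exp(-n^2/4)\big)^{TnJ}-1=o(1).\qedhere
\]
\end{proof}

In particular, the normalizing constant of $\bP$ is $1+o(1)$, also conditionally on the addresses. Next we show that the records can be read and that the arrays have small norm. A \emph{product vector} is a tensor product of unit vectors of $\bR^2$. For a vector $X$ indexed by locations, we write $\cT^i[X]=\sum_\pi X_\pi\cT^i[\pi]$.

\begin{lemma}\label{lem:typical}
With $\bP$-probability $1-o(1)$, the following properties hold.
\begin{enumerate}
\item[(a)] Every entry of the memory has absolute value at most $n$.
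\item[(b)] $\|R(a_t)-\rho_t\|_\infty\le1/10$ for $t\in[T]$, and $\|R(a)\|_\infty\le1/10$ for every other address $a$.
\item[(c)] $|D^{-1}\inner{\cT^i[X]}{\cT^i[X']}-\inner{X}{X'}|\le D^{-1/3}$ for all $i$ and all product vectors $X,X'$.
\item[(d)] $|\cT^i[X_0,z_1,\dots,z_p]|\le n\sqrt D$ for all $i$, all product vectors $X_0\in\bR^{D_0}$, and all unit vectors $z_1,\dots,z_p\in\bR^D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the addresses. Suppose that a set of fibers misses at least one fiber of every $a_t$. Fix all other entries and integrate out one missed fiber for each $t$. The one-fiber case of Lemma~\ref{lem:uniform}, with $\Pi=0$ and shifted phases, shows that the set has density $1+o(1)$ with respect to the Gaussian law. This applies to each single array and to each address other than $a_1,\dots,a_T$.

It thus suffices to prove (a), (c) and (d) for one Gaussian array, with failure probability $o(1/\ell)$. Property (a) is the Gaussian tail bound. The expressions in (c) and (d) are multilinear in $\cO(\log d)$ unit vectors, so their suprema are at most twice their maxima over a product of nets of mesh $\Omega(1/\log d)$. For (c), the product of nets has $\exp(\tO(1))$ points, and Bernstein's inequality bounds the failure probability at each by $\exp(-\Omega(D^{1/3}))$. For (d), it has $\exp(\cO(D\log\log d))$ points, each with failure probability at most $2\exp(-n^2D/8)$.

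For (b), the fibers at any address $a$ have density at most $2\prod_{l,c}(1+\rho_l\cos S_{l,c}(a))$, where $\rho=\rho_t$ if $a=a_t$ and $\rho=0$ otherwise. We use $\exp(\lambda u)\le1+\lambda u+3\lambda^2$ for $|u|\le3/2$ and $|\lambda|\le1/2$. The trigonometric polynomial
\[
(1+\rho_l\cos S)\big(1+\lambda(\cos S-\rho_l/2)+3\lambda^2\big)
\]
has constant term $1+3\lambda^2$. Lemma~\ref{lem:uniform} therefore gives
\[
\bE\exp\Big(\lambda\sum_c\big(\cos S_{l,c}(a)-\rho_l/2\big)\Big)\le4(1+3\lambda^2)^J .
\]
With $\lambda=\pm1/120$, we obtain $|R_l(a)-\rho_l|\le1/10$ except with probability $8\exp(-J/4800)$. There are at most $n2^n$ pairs $(a,l)$, and $n=\tO(1)$.
\end{proof}

We call the memory \emph{typical} if (a)--(d) hold. Now consider an algorithm that knows $a_1$ and measures linear functionals of the memory in rounds. In one round, it may either measure $(d+1)^q$ functionals chosen at once, or measure $D$ functionals chosen adaptively one after another.

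\begin{lemma}\label{lem:rounds}
Under $\bP$, a randomized algorithm that uses at most $T-2$ rounds outputs $a_T$ with probability $o(1)$.
\end{lemma}
\begin{proof}
After round $s$, we also give the algorithm the fibers at $a_s$ and the address $a_{s+1}$. Let $V_s$ be the span of all functionals revealed up to that point, with $V_0=\{0\}$. Each round adds at most $2(d+1)^q$ dimensions.

Let $\cF_s$ be the information of the algorithm, including its seed, just before it receives the last measurement of round $s$, or the whole batch if they are chosen at once. It determines $a_1,\dots,a_s$, the subspace $V_s$, and $W_1,\dots,W_{s-1}$. The subspace $V_s'$ measured by then contains $V_{s-1}$ and has at most $D$ further dimensions. Under $\bP_0$, two standard facts hold. Given $\cF_s$, the later addresses have their prior law conditioned on $a_1,\dots,a_s$. Given $\cF_s$ and all addresses, the memory is Gaussian with covariance $I-\Pi_{V_s'}$.

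For $0\le\mu\le m+1$, let $\ld_\mu(V,t)$ be the average diagonal entry of $\Pi_V$ over the entries, in all arrays $i$, whose location agrees with $\pi_t^i$ in its first $\mu$ components. Thus $\ld_{m+1}(V,t)$ is the average over the address $a_t$. For $s<t$, let $\mu(s,t)\le m$ be the depth of the last common ancestor of the leaves $s$ and $t$. Let $\mathcal E_s$ be the event that
\begin{equation}\label{eq:load}
\ld_\mu(V_s,t)\le2\,\ld_{\mu(s,t)}(V_s,s)+\ell^{-1/3}\quad\text{for all }t>s\text{ and }\mu>\mu(s,t).
\end{equation}
Under $\bP_0$ and given $\cF_s$, the locations $\pi_t^1,\dots,\pi_t^\ell$ are independent. Each $\pi_t^i$ is uniform on at least half of the locations that agree with $\pi_s^i$ in the first $\mu(s,t)$ components. Hoeffding's inequality gives
\begin{equation}\label{eq:bad}
\bP_0(\mathcal E_s^c\mid\cF_s)\le(m+1)T\exp(-2\ell^{1/3}).
\end{equation}

We claim that on $\bar{\mathcal E}_{s-1}\coloneqq\mathcal E_1\cap\dots\cap\mathcal E_{s-1}$,
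\begin{equation}\label{eq:smallload}
\ld_\mu(V_{s'},s')=\cO(\ell^{-1/3})\quad\text{for all }s'\le s\text{ and }\mu\le m.
\end{equation}
We use induction on $\mu$. Consider the ancestor of $s'$ at depth $\mu$, and let $s''$ be its first leaf. The number of its leaves, divided by the number of entries in the average $\ld_\mu$, equals $(N/D)^{m+1-\mu}/(\ell D^q)$. By \eqref{eq:bandwidth}, the rounds $s'',\dots,s'$ increase this load by $\cO(1/B)$. Its initial value $\ld_\mu(V_{s''-1},s'')$ is zero if $s''=1$, which covers $\mu=0$. Otherwise $\mu(s''-1,s'')<\mu$, and the initial value is $\cO(\ell^{-1/3})$ by \eqref{eq:load} and the induction hypothesis. This proves \eqref{eq:smallload}.

On $\bar{\mathcal E}_{s-1}$, the bounds \eqref{eq:load} and \eqref{eq:smallload} give $\ld_{m+1}(V_s',t)\le\cO(\ell^{-1/3})+1/\ell\le\kappa$ for all $t\ge s$. By Lemma~\ref{lem:uniform}, on this event,
\[
\bE_0[W_s\cdots W_T\mid\cF_s,a_1,\dots,a_T]=1+o(1).
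\]
Let $\mathcal A$ be an event determined by $\cF_s$ and the addresses, with $\bP_0(\mathcal A\mid\cF_s)\le\eta$. Since $\bar{\mathcal E}_{s-1}$ is determined by the same data, and $\bE_0[W_1\cdots W_{s-1}]=1+o(1)$, we obtain
\begin{equation}\label{eq:transfer}
\bP(\bar{\mathcal E}_{s-1}\cap\mathcal A)\le2\,\bE_0[W_1\cdots W_{s-1}\mathbf 1_{\mathcal A}]\le3\eta.
\end{equation}
Take $\mathcal A=\mathcal E_s^c$ and sum over $s$. As $T=d^{\cO(1)}$ and $\ell^{1/3}\ge\log^2d$, \eqref{eq:bad} gives $\bP(\bar{\mathcal E}_{T-2})=1-o(1)$. Finally, regard round $T-1$ as empty. The output is determined by $\cF_{T-1}$, and it equals $a_T$ with conditional $\bP_0$-probability at most $(2/D)^\ell$. One more application of \eqref{eq:transfer} finishes the proof.
\end{proof}

\section{The Hard Objective Function}\label{sec:function}
We construct a function that is affine in the memory and whose approximate stationary points all contain $\rho_T$. We first design an ideal function $G$ with direct access to the records. We then let it read the records from the memory, and finally we replace everything except the memory terms by a quartic polynomial.

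\subsection{Function design}
Fix three smooth functions with values in $[-1,1]$:
\begin{itemize}
\item $\sigma$ is odd and equals $1$ on $[1/4,\infty)$;
\item $\psi$ is odd, vanishes on $[0,1/3]$, and equals $1$ on $[1/2,\infty)$;
\item $\chi$ is even, equals $1$ on $[0,2]$, is nonincreasing on $[2,3]$, and vanishes on $[3,\infty)$.
\end{itemize}
We take them in the Gevrey class of order two, meaning that the $j$th derivative is bounded by $C^{j+1}(j!)^2$. The usual cutoffs built from $\exp(-1/u)$ have this property. Put
\[
\phi(u)=(1-u)\chi(32u),\qquad\varsigma(u)=\chi(64u),\qquad\iota(u)=u\chi(u/2).
\]
The function $\iota$ has compact support and is the identity on $[-4,4]$. We write $\bar y=\iota(y)$.

The variables are arranged in levels. Level $j$ receives a record and must advance it by $B^j$ steps, which it does by asking level $j-1$ for $B$ advances of $B^{j-1}$ steps. Accordingly, we introduce \emph{slots} $y_{j,b}\in\bR^n$ for $j\in[k]$ and $b\in[B]$, and \emph{inputs} $y_{j,0}\in\bR^n$ for $0\le j<k$. The top input is the constant $y_{k,0}=\rho_0$. We say that $y_{j,b}$ has level $j$.

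Each slot, and also the input $y_{0,0}$, has a \emph{head} $h=(j,b)$ that points to an address. Let $j_\mu=\nu'\max\{m-\mu,0\}$, so that $B^{j_\mu}=N^{m-\mu}$ for $\mu\le m$. The head takes component $\mu$ of its $\ell$ locations from the signs of
\begin{equation}\label{eq:head}
\text{the next-address field of }\bar y_{j_\mu,0}\ \text{ if }j\le j_\mu,\qquad\text{the current-address field of }\bar y_h\ \text{ if }j>j_\mu .
\end{equation}
Slowly changing components are thus controlled by high levels. Let $\out_h=\rho_t$ if this address is $a_t$ for some $t\in[T]$, and let $\out_h=0$ otherwise. Let $\gate_h$ be the product of $\psi^2$ over all coordinates of $\bar y_h$ and of the inputs $\bar y_{j',0}$ with $j'\ge j$. For a slot $h=(j,b)$, let $\tau_h=1$ if the time in $\sign\bar y_h$ exceeds the time in $\sign\bar y_{j,0}$ by exactly $bB^{j-1}$, and let $\tau_h=0$ otherwise. Define
\[
\lock_h=\gate_h\,\tau_h\,\phi(\|\bar y_h-\out_h\|^2),\qquad\sel_h=\gate_h\,\tau_h\,\varsigma(\|\bar y_h-\out_h\|^2),\qquad\sel_{j,0}=1.
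\]
These functions are smooth, because the gate vanishes near every sign change. The vectors passed down and up are
\[
u_{j-1}=\sum_{b=0}^{B-1}\sel_{j,b}\,\sigma(\bar y_{j,b})\prod_{b<b'<B}(1-\sel_{j,b'}),\qquad o_j=\sel_{j,B}\,\sigma(\bar y_{j,B})\qquad(j\in[k]),
\]
together with $o_0=\gate_{0,0}\,\out_{0,0}$. All of them lie in $[-1,1]^n$. With the weights $w_j=(n^4B)^j$ and $\eta_j=w_{j-1}/(n^2B)$, set
\begin{align}
G(y)={}&\sum_{j=1}^k\frac{w_j}{n^2}\Big(\tfrac12\|y_{j-1,0}\|^2-\inner{\bar y_{j-1,0}}{u_{j-1}}\Big)+B^2w_k\sum_ly_l^2\big(1-\chi(y_l)\big)\notag\\
&+\sum_{j=1}^k\sum_{b=1}^B\Big[\eta_j\Big(\tfrac12\|y_{j,b}\|^2-\inner{\bar y_{j,b}}{o_{j-1}}\Big)-w_j\,\lock_{j,b}\Big],\label{eq:G}
\end{align}
where $l$ runs over all coordinates. Each slot is weakly attracted to the output of the level below and strongly rewarded for holding the right record. We call the second sum the \emph{wall}.

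\subsection{Stationary point analysis}

\begin{lemma}[Ideal function]\label{lem:ideal}
If $\|\nabla_{y_{j,b}}G(y)\|\le w_jB^{-3}$ for every slot and every variable input, then $\sign y_{k,B}=\rho_T$.
\end{lemma}
\begin{proof}
\emph{Boundedness.} If $|y_l|\ge3$, the wall contributes at least $6B^2w_k$ to $\sign(y_l)\partial_lG$, the squared norms contribute a positive amount, and the other terms contribute $\tO(Bw_k)$. If $2\le|y_l|\le3$, then $u$, $o$ and the locks are locally independent of $y_l$. In that case $|\partial_lG|$ is at least $\eta_j$ for a slot of level $j$, and at least $w_{j+1}/n^2$ for an input of level $j$. Both cases contradict the hypothesis. Hence $\|y\|_\infty<2$, so $\bar y=y$ and the wall vanishes nearby.

\emph{Downward pass.} Call level $j$ \emph{synchronized} if there are times $t_k=0,t_{k-1},\dots,t_j$ such that, for $j'\ge j$, the number $B^{j'}$ divides $t_{j'}$, the intervals $(t_{j'},t_{j'}+B^{j'}]$ are nested, and $\|y_{j',0}-\rho_{t_{j'}}\|_\infty<1/4$. Level $k$ is synchronized. Suppose that level $j\ge1$ is synchronized. Fix a slot $h=(j,b)$, put $t=t_j+bB^{j-1}$, and vary $y_h$ alone.

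If $\|y_h-\rho_t\|<1/3$, then $\gate_h=\tau_h=1$. Moreover, the head points to $a_t$. Indeed, for $j\le j_\mu$, the leaves $t$ and $t_{j_\mu}+1$ lie in the same aligned block of length $N^{m-\mu}$. Conversely, if $\lock_h$ or $\sel_h$ is nonzero, then all coordinates of $y_h$ exceed $1/3$ in absolute value and $\|y_h-\out_h\|<1/3$. So $\out_h$ is a record and equals $\sign y_h$, and $\tau_h=1$ forces it to be $\rho_t$. Therefore $\lock_h=\phi(\|y_h-\rho_t\|^2)$ and $\sel_h=\varsigma(\|y_h-\rho_t\|^2)$.

The vectors $u_{j-1}$ and $o_j$ are affine in $\sel_h$, and $\sigma(y_h)=\rho_t$ wherever $\sel_h\ne0$. Up to a constant, $G$ as a function of $y_h$ is thus
\begin{equation}\label{eq:slot}
\tfrac{\eta_j}2\|y_h-o_{j-1}\|^2-w_j\phi(\|y_h-\rho_t\|^2)+c_h\,\varsigma(\|y_h-\rho_t\|^2),
\end{equation}
where $|c_h|\le4n\cdot w_j/n^2+2nB\eta_{j+1}=6w_j/n$. If $1/6\le\|y_h-\rho_t\|\le1/4$, then $\phi'=-1$, and the derivative of \eqref{eq:slot} in the unit direction away from $\rho_t$ is at least $(1/3-o(1))w_j$. This is excluded. So either $\|y_h-\rho_t\|<1/6$ and $\sel_h=1$, in which case we call the slot \emph{locked}, or $\|y_h-\rho_t\|>1/4$ and $\sel_h$ vanishes nearby.

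Let $b_j$ be the largest index below $B$ of a locked slot, or $0$ if there is none. Then $u_{j-1}=\rho_{t_{j-1}}$, where $t_{j-1}=t_j+b_jB^{j-1}$. Apart from its own term in \eqref{eq:G}, the input $y_{j-1,0}$ affects $G$ only through $\sigma(y_{j-1,0})$ in $u_{j-2}$ and through the heads of levels $j'\le j-1$. For such a head, only the gate has a nonzero derivative, and it contributes $\cO(w_{j'})$ to each partial derivative. These contributions total $\cO(Bw_{j-1})=\cO(w_j/n^4)$. It follows that $\|y_{j-1,0}-u_{j-1}\|_\infty=\cO(n^{-2})$, so level $j-1$ is synchronized.

\emph{Upward pass.} We show that $o_j=\rho_{t_j+B^j}$ for every $j$. The head $(0,0)$ points to $a_{t_0+1}$, which gives the case $j=0$. Suppose that the claim holds for $j-1$. Then $o_{j-1}$ is the record $\rho_t$ that belongs to the slot $(j,b_j+1)$. If this slot were not locked, the derivative of \eqref{eq:slot} away from $\rho_t$ would be at least $\eta_j/4>w_jB^{-3}$, since $\phi$ is nonincreasing on $[0,\infty)$. So it is locked. The maximality of $b_j$ gives $b_j+1=B$, and the claim holds for $j$. In particular, the slot $(k,B)$ is locked at $\rho_T$.
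\end{proof}

We now give each head a register $v_h=(v_h^i)_{i\in[\ell]}\in(\bR^D)^\ell$, of the same level as the head, into which it loads its fibers. Let $X_h^i(y)$ be the product vector with one factor $(\cos\vartheta,\sin\vartheta)$, $\vartheta=\frac\pi4(1+\sigma(\bar y_l))$, for each coordinate $\bar y_l$ that supplies a bit of the $i$th location in \eqref{eq:head}. Where $\gate_h\ne0$, it is the standard basis vector of that location. Put
\[
\theta_h(y)=(\ell D)^{-1/2}\big(\cT^i[X_h^i(y)]\big)_{i\in[\ell]}.
\]
Each partial derivative of $X_h^i$ is a bounded multiple of a product vector orthogonal to $X_h^i$. For a typical memory, Lemma~\ref{lem:typical}(c) therefore gives
\begin{equation}\label{eq:theta}
\|\theta_h\|\le2,\qquad\|\partial_l\theta_h\|=\cO(1),\qquad|\inner{\theta_h}{\partial_l\theta_h}|=\cO(D^{-1/3}).
\end{equation}

Let $\widehat R(v_h)$ be the reading \eqref{eq:reading}, computed from the clipped fibers $n\,\iota(\sqrt{\ell D}\,v_h^i/n)$. Since $\|H\|_{\op}=1$ and $D/J=\tO(1)$, the map $\widehat R$ is $\tO(1)$-Lipschitz. Define $\widehat G(y,v)$ by \eqref{eq:G}, with $\out_h$ replaced by $\psi(\widehat R(v_h))$. This function depends on the random data only through $a_1$. For a head of level $j$, it satisfies $\|\nabla_{v_h}\widehat G\|=\tO(w_j)$. For a typical memory, Lemma~\ref{lem:typical}(a) and (b) give
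\begin{equation}\label{eq:agree}
\widehat G(y,v)=G(y)\quad\text{on the open set where }\|v_h-\theta_h(y)\|<B^{-1/2}\text{ for all }h.
\end{equation}

Factor $X_h^i=X_{h,0}^i\otimes\dots\otimes X_{h,p-1}^i$, with $X^i_{h,0}\in\bR^{D_0}$ and the other factors in $\bR^D$. For a head of level $j$, define the scales
\begin{equation}\label{eq:scales}
r_{h,\mu}=w_{\max\{j,j_\mu\}},\qquad0\le\mu\le p.
\end{equation}
The factor $X^i_{h,\mu}$ depends only on variables of level $\max\{j,j_\mu\}$. For free vectors $z_{h,\mu}\in(\bR^D)^\ell$, $1\le\mu<p$, and with $z_{h,p}\coloneqq v_h$, the \emph{memory term} of the head is
\begin{equation}\label{eq:g}
g_h(y,v,z)=-\frac{Bw_j}{\sqrt{\ell D}}\;\chi\Big(\sum_{\mu=1}^p\frac{r_{h,\mu}^2\|z_{h,\mu}\|^2}{n\,r_{h,0}^2}\Big)\sum_{i=1}^\ell\cT^i\big[X_{h,0}^i(y),z_{h,1}^i,\dots,z_{h,p}^i\big].
\end{equation}
Let $X(y)$ collect the factors $X_{h,\mu}^i(y)$ with $1\le\mu<p$, and put
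\[
F(y,v)=\widehat G(y,v)+\sum_{h=(j,b)}\Big[\tfrac12Bw_j\|v_h\|^2+g_h\big(y,v,X(y)\big)\Big].
\]

\begin{lemma}[Reading the memory]\label{lem:reading}
Suppose that the memory is typical. Then $F(0)-\inf F=\cO(B^2w_k)$. If the gradient of $F$ with respect to each slot, input and register of level $j$ has norm at most $w_jB^{-5}$, for all $j$, then $\sign y_{k,B}=\rho_T$.
\end{lemma}
\begin{proof}
At $z=X(y)$, the term $g_h$ equals $-Bw_j\inner{v_h}{\theta_h}$ times the cutoff in \eqref{eq:g}. By \eqref{eq:theta}, each of the $\cO(B)$ heads contributes at least $-2Bw_j$ to $F$. Also $\widehat G\ge-\cO(Bw_k)$ and $F(0)=0$, which proves the first claim.

Since $u\chi'(u)$ is bounded, we have $\|\nabla_{v_h}g_h\|=\cO(Bw_j)$. The hypothesis on $\nabla_{v_h}F$ then gives $\|v_h\|=\cO(1)$. As $r_{h,\mu}\le r_{h,0}$ and $p\ell\le n$, the cutoff equals $1$ nearby. The same hypothesis now gives $\|v_h-\theta_h\|=\tO(1/B)$, so \eqref{eq:agree} applies. Hence $\nabla_v\widehat G=0$ and $\nabla_y\widehat G=\nabla G$, and the estimate improves to $\|v_h-\theta_h\|\le B^{-6}$.

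By \eqref{eq:theta} and $D\ge B^{18}$, a head of level $j$ contributes $Bw_j|\inner{v_h}{\partial_l\theta_h}|=\cO(w_jB^{-5})$ to each partial derivative of $F$ in $y$. A variable of level $j$ influences only heads of level at most $j$. Consequently $\|\nabla_{y_{j,b}}G\|=\tO(w_jB^{-4})$, and Lemma~\ref{lem:ideal} applies.
\end{proof}

\subsection{Quartic simulation}
The functions $\widehat G$ and $X$ have derivatives of order $p+1$ that are too large for our purpose. They do not involve the memory, however, and they are computed by small circuits. We replace them by a quartic polynomial, whose derivative of order $p+1$ vanishes. This is the only place where $p\ge4$ is essential.

A \emph{rational network} with input $\xi$ is a sequence of complex nodes $\zeta_s=1/(1+\im U_s)$, where $U_s$ is a real affine function of $\xi$ and of the real and imaginary parts of earlier nodes. Its output is a real affine function $\mathcal L(\zeta)$. The next lemma is proved in Appendix~\ref{app:network}.

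\begin{lemma}\label{lem:network}
Let $\Psi$ be computed by a circuit of depth $\tO(1)$ with at most $d$ inputs, gates and outputs. Each gate either applies one of finitely many fixed, compactly supported Gevrey functions of order two to an affine combination of inputs and earlier gates, or multiplies two affine combinations of earlier gates. The outputs are affine in the gates, and all coefficients and gate values are $d^{\cO(1)}$. Then, for every fixed $c$, some rational network approximates $\Psi$ and its Jacobian within $d^{-c}$ at every point. It has $\tO(1)$ nodes per gate, depth $\tO(1)$, and coefficients of size at most $\exp(\tO(1))$.
\end{lemma}

Write $\xi=(y,v)$ and $g=\sum_hg_h$. Then
\[
F(\xi)=Q(\xi)+\Psi_0(\xi)+g(\xi,X(y)),
\]
where the quadratic form $Q\ge0$ collects the squared norms, including the part $B^2w_k\|y\|^2$ of the wall, and $\Psi_0$ is the bounded remainder of $\widehat G$.

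The map $\Psi=(\Psi_0,X)$ has a circuit as in Lemma~\ref{lem:network} with $\tO(BD)$ gates. Indeed, the variables enter only through $\iota$ and $u^2\chi(u)$. All later arguments are bounded, so $\sigma$ and $\psi$ may be cut off outside a fixed interval. A cosine of an argument of size $d^{\cO(1)}$ is obtained from a cosine on $[-1,1]$ by $\cO(\log d)$ angle doublings. The test $\tau_h$ is a Boolean circuit of size $\tO(1)$. We evaluate it on $(1+\sigma(\bar y))/2$ using products and complements, which is exact wherever $\gate_h\ne0$. Multiplication by $H$ is affine and needs no gates, and long products are computed by binary trees. Thus each head needs $\tO(D)$ gates, and the vectors $u_j$ need $\tO(B^2)$.

Take the network from Lemma~\ref{lem:network} for a sufficiently large constant $c$, with output $\mathcal L=(\mathcal L_0,\mathcal L_X)$. We now treat $z$ and $\zeta$ as free variables, with residuals
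\[
\beta_s=\big(1+\im U_s(\xi,\zeta)\big)\zeta_s-1,\qquad\beta_X=z-\mathcal L_X(\zeta),
\]
and define
\begin{equation}\label{eq:Phi}
\Phi(\xi,z,\zeta)=M\|\beta\|^2+Q(\xi)+\mathcal L_0(\zeta)+g(\xi,z).
\end{equation}
The objective $f$ is $\Phi$ expressed in the rescaled real variables
\begin{equation}\label{eq:physical}
w_jy_{j,b},\qquad w_jv_{j,b},\qquad r_{h,\mu}z_{h,\mu},\qquad\gamma\operatorname{Re}\zeta_s,\qquad\gamma\operatorname{Im}\zeta_s .
\end{equation}
We translate it so that the origin corresponds to $\xi=0$ and $\beta=0$. There are $\tO(BD)\le d$ variables, and we add dummy variables to reach dimension $d$.

\begin{lemma}[Hard instance]\label{lem:instance}
There are $M,\gamma>0$, independent of the random data, such that the following statements hold for every typical memory.
\begin{enumerate}
\item[(a)] If $\|\nabla f\|\le B^{-7}$, then $\sign y_{k,B}=\rho_T$.
\item[(b)] $f(0)-\inf f\le B^3T$.
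\item[(c)] $\nabla^pf$ is Lipschitz with constant $B^3N^{-m(m+1)/2}$.
\end{enumerate}
If $k=m\nu'$, then by enlarging $r_{h,0}$ we may replace the constant in (c) by $d^{-c'}$ for any fixed $c'$.
\end{lemma}
\begin{proof}
Let $C_*$ denote bounds that depend on $d$ but not on $M$, $\gamma\le1$, or the typical memory. By the cutoff in \eqref{eq:g} and Lemma~\ref{lem:typical}(d), the function $g$ and its first two derivatives are globally bounded by $d^{\cO(1)}$.

For fixed residuals $\beta$, the equations $\zeta_s=(1+\beta_s)/(1+\im U_s)$ and $z=\mathcal L_X(\zeta)+\beta_X$ define functions $\zeta^\beta(\xi)$ and $z^\beta(\xi)$. In particular, $|\zeta_s|\le1+|\beta_s|$. The map $u\mapsto1/(1+\im u)$ has bounded derivatives on $\bR$. So for $\|\beta\|\le1$, these functions have Jacobians bounded by $C_*$, and they differ from $\zeta^0$ and $z^0$ by at most $C_*\|\beta\|$ in the global $C^1$ norm. Hence there is $\beta_*\in(0,1]$ such that, whenever $\|\beta\|\le\beta_*$, the map $(\mathcal L_0(\zeta^\beta),z^\beta)$ is within $2d^{-c}$ of $\Psi$ in this norm. For $c$ large, it follows that
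\begin{equation}\label{eq:frozen}
\big\|\Phi\big(\cdot,z^\beta(\cdot),\zeta^\beta(\cdot)\big)-M\|\beta\|^2-F\big\|_{C^1}\le B^{-7}\qquad\text{for }\|\beta\|\le\beta_* .
\end{equation}

(a) By \eqref{eq:physical}, the gradient of $\Phi$ has norm at most $w_jB^{-7}$ in each block of $\xi$ of level $j$, at most $r_{h,\mu}B^{-7}$ in $z_{h,\mu}$, and at most $\gamma$ in $\zeta$. The bound in $z$ gives $\|\beta_X\|\le C_*/M$. We now go through the nodes in reverse order. The gradient of $|\beta_s|^2$ in $\zeta_s$ has norm $2|1+\im U_s||\beta_s|\ge2|\beta_s|$. For $s'>s$, the gradient of $|\beta_{s'}|^2$ in $\zeta_s$ has norm at most $C_*(1+|\beta_{s'}|)|\beta_{s'}|$, and earlier residuals do not involve $\zeta_s$. By induction, $\|\beta\|\le C_*/M$, which is at most $\beta_*$ for large $M$.

Differentiate $\Phi(\xi,z^\beta(\xi),\zeta^\beta(\xi))$ with respect to a block of level $j$. The direct term has norm at most $w_jB^{-7}$. The term through $\zeta^\beta$ has norm at most $C_*\gamma\le B^{-7}$ for small $\gamma$. In the term through $z^\beta$, we may replace the Jacobian of $z^\beta$ by that of $X$, with error at most $B^{-7}$. Only the $\cO(B)$ factors $X_{h,\mu}$ with $r_{h,\mu}=w_j$ depend on the block, and they are $\tO(1)$-Lipschitz. This term is therefore $\tO(w_jB^{-6})$. By \eqref{eq:frozen}, the hypothesis of Lemma~\ref{lem:reading} holds.

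(b) If $\|\beta\|\le\beta_*$, then $\Phi\ge\inf F-1$ by \eqref{eq:frozen}. Otherwise $\Phi\ge M\|\beta\|^2-C_*(1+\|\beta\|)\ge0\ge\inf F$ for large $M$. Also $f(0)\le F(0)+1$. The claim follows from Lemma~\ref{lem:reading} and $w_k=\tO(T)$.

(c) The function $\Phi-g$ is a polynomial of degree $4\le p$, so only $g$ contributes to $\nabla^{p+1}f$. The variables that control $X^i_{h,0}$ are scaled by $r_{h,0}$ in \eqref{eq:physical}. In the rescaled variables $x$, before translation, we can therefore write
\[
g_h=-\frac{Bw_j\,r_{h,0}^p}{r_{h,1}\cdots r_{h,p}}\,\Gamma_h\Big(\frac x{r_{h,0}}\Big),\qquad\Gamma_h(y,z_1,\dots,z_p)=\frac{\chi(\|z\|^2/n)}{\sqrt{\ell D}}\sum_{i=1}^\ell\cT^i[X^i_{h,0}(y),z_1^i,\dots,z_p^i].
\]
The vector $X^i_{h,0}$ depends on $\cO(\log d)$ coordinates, and each of its partial derivatives of order at most $p+1$ is a bounded multiple of a product vector. Lemma~\ref{lem:typical}(d) thus gives $\|\nabla^{p+1}\Gamma_h\|_{\op}=\tO(1)$. By \eqref{eq:scales}, we have $r_{h,p}=w_j$, $r_{h,\mu}\ge1$ for all $\mu$, and $r_{h,\mu}\ge N^{m-\mu}$ for $\mu<m$. Hence
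\begin{equation}\label{eq:lipschitz}
\|\nabla^{p+1}f\|_{\op}\le\sum_h\frac{\tO(Bw_j)}{r_{h,0}r_{h,1}\cdots r_{h,p}}\le\frac{\tO(B^2)}{N^m\cdot N^{m-1}\cdots N},
\end{equation}
which proves (c).

If $k=m\nu'=j_0$, then every $X^i_{h,0}$ is determined by the constant $\rho_0$. The scale $r_{h,0}$ then serves only as a cutoff radius, and all the arguments remain valid for any larger value of size $d^{\cO(1)}$. The last claim follows from the first inequality in \eqref{eq:lipschitz}.
\end{proof}

\begin{theorem}\label{thm:main}
Let $p\ge4$, $0\le q<p$, and $A,\delta>0$. There is $d_0=d_0(p,A,\delta)$ such that, for all $d\ge d_0$ and $1\le K\le d^A$,
\[
d^{-\delta}\big(d^{p-q}+d^{\alpha(p,q)}K\big)\le\mathsf N_{p,q}(d,K)\le C_p\big(d^{p-q}+d^{\alpha(p,q)}K\big).
\]
\end{theorem}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, first let $q\ge1$, and write $\alpha=\alpha(p,q)=m(m+1)/(2p)$. With $\eps=B^{-7}$, the constants in Lemma~\ref{lem:instance} satisfy
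\[
\Delta_fL_p^{1/p}\eps^{-(p+1)/p}\le B^{13}TN^{-\alpha}.
\]
Let $k$ be the largest integer with $B^{13+k}N^{-\alpha}\le K$. If $k\ge m\nu'$, we use this value. Otherwise we use $k=m\nu'$ and enlarge $r_{h,0}$ so that the left-hand side above is at most $1$. In both cases, $k$ is bounded in terms of $p,\nu,A$, and
\begin{equation}\label{eq:length}
T\ge B^{-14}\max\{N^m,N^\alpha K\}.
\end{equation}
After a fixed rescaling, every typical memory gives a function in the prescribed class.

Draw the addresses and the memory from $\bP$. Given $a_1$, the function $f$ is a known affine function of the memory, by \eqref{eq:g} and \eqref{eq:Phi}. One oracle call returns at most $(d+1)^q$ distinct numbers, so it can be simulated by one round of Lemma~\ref{lem:rounds}. Suppose that an algorithm succeeds with probability $2/3$ using at most $T-2$ calls. On an atypical memory, we stop it after this many calls. By Lemmas~\ref{lem:typical} and~\ref{lem:instance}(a), its output reveals $a_T$ with probability at least $2/3-o(1)$. This contradicts Lemma~\ref{lem:rounds}, so $\mathsf N_{p,q}(d,K)>T-2$. Since $B\le d^{1/\nu}$ and $N=\Omega(d^{1-(2q+3)/\nu})$, the lower bound follows from \eqref{eq:length} when $\nu$ is large in terms of $p$ and $\delta$.

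For $q=0$, we use the instance for $q=1$. One round then simulates $D$ adaptive function evaluations, so $\mathsf N_{p,0}(d,K)>(T-2)D$. The result follows from $D=\Omega(d^{1-2/\nu})$ and $\alpha(p,0)=\alpha(p,1)+1$.
\end{proof}

\begin{remark}[Other oracles]
The proof uses only the linearity of the oracle. For $q\ge1$, the lower bound holds whenever a call returns at most $(d+1)^q$ linear functionals of $f$, chosen before the call. For $q=0$, it holds for one functional per call. For example, the bound for $q=1$ also applies to Hessian--vector products. Since a second-order stationary point is in particular first-order stationary, the lower bound applies to that task as well.
\end{remark}

\begin{remark}[Lower derivatives]\label{rem:lower}
The network has depth $\tO(1)$ and coefficients at most $\exp(\tO(1))$. The bounds $C_*$, and hence $M$ and $1/\gamma$, can therefore be taken of size $\exp(\tO(1))$. On a ball containing the initial sublevel set, the lower derivatives of $f$ are then at most $\exp(\tO(1))$ as well. So a logarithmic dependence on these local constants, similar to the one in the bound of \citet{he2026}, cannot replace the dimension factor. The lower derivatives of $f$ are not globally bounded.
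\end{remark}

\section{Concluding Remarks}
For $p\ge4$ and $1\le K\le\mathrm{poly}(d)$, we have determined the oracle complexity under Assumption~\ref{ass:smooth} for every oracle order $q<p$, up to a factor $d^{o(1)}$. Refreshing each missing tensor at its own rate is nearly optimal, and randomization does not improve the exponents. The threshold $p=4$ has a simple source: from this order on, the sum of squares of a quadratic system does not affect $L_p$, and such systems can simulate circuits.

Several questions remain. We do not know whether the factor $d^{o(1)}$ can be removed. It would also be interesting to find the complexity when the derivatives of all orders up to $p$ have prescribed Lipschitz constants. In that setting, the method of \citet{he2026} competes with Algorithm~\ref{alg:multirate}, and our lower bound does not locate the transition between them.

\appendix
\section{Gaussian estimates}\label{app:gaussian}
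\begin{proof}[Proof of Lemma~\ref{lem:kashin}]
We use Theorem~II.13 of \citet{davidson2001}. For a standard Gaussian $a\times b$ matrix with $a\ge b$, each of the bounds $s_{\max}\le\sqrt a+\sqrt b+t$ and $s_{\min}\ge\sqrt a-\sqrt b-t$ on the singular values fails with probability at most $\exp(-t^2/2)$.

Let $\Gamma$ be a standard Gaussian $D\times D'$ matrix, and take $t=\sqrt D/10$. For small $\kappa$, there are at most $\exp(D/400)$ sets of $\kappa D$ rows. So, with positive probability, $s_{\min}(\Gamma)\ge\sqrt D/2$ and every submatrix with $\kappa D$ rows has norm at most $\sqrt D/7$. Then any $\kappa D$ coordinates of a vector in the range of $\Gamma$ carry at most $4/49<1/10$ of its squared norm. Let the rows of $H$ be an orthonormal basis of this range.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Let $\Lambda=\operatorname{diag}(\lambda_e)$ and $A=I-2\im\Lambda$. Let the columns of $U$ and $V$ be orthonormal bases of the kernel and the range of $\Pi$. For a standard Gaussian $\gamma$ and real $a,b$, the Gaussian integral gives $|\bE\exp(\im a\gamma^2+\im b\gamma)|\le(1+4a^2)^{-1/4}$. Diagonalizing $U^\top\Lambda U$, we obtain
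\[
|\bE\exp(\im Z^\top\Lambda Z)|\le|\det(U^\top AU)|^{-1/2}.
\]
Jacobi's identity for complementary minors gives $\det(U^\top AU)=\det A\cdot\det(V^\top A^{-1}V)$. Write $V^\top A^{-1}V=P+\im P'$, where $P=V^\top(I+4\Lambda^2)^{-1}V\succ0$ and $P'$ is real symmetric. Then
\[
|\det(P+\im P')|=\det P\cdot|\det(I+\im P^{-1/2}P'P^{-1/2})|\ge\det P .
\]
Choose $V$ so that $P$ is diagonal. By concavity of the logarithm,
\[
\log\det P=\sum_j\log\sum_e\frac{V_{ej}^2}{1+4\lambda_e^2}\ge-\sum_e\Pi_{ee}\log(1+4\lambda_e^2).
\]
Since $|\det A|=\prod_e(1+4\lambda_e^2)^{1/2}$, the lemma follows.
\end{proof}

\section{Approximation by rational networks}\label{app:network}
\begin{proof}[Proof of Lemma~\ref{lem:network}]
On the relevant ranges, the gates have first and second derivatives bounded by $d^{\cO(1)}$, and the depth is $\tO(1)$. By the chain rule, $C^1$ errors in the gates are amplified by a factor of at most $\exp(\tO(1))$. It thus suffices to approximate each gate in $C^1$ to an accuracy $\exp(-\log^{c'}d)$, for a fixed $c'$, using $\tO(1)$ nodes.

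A product is a difference of two squares. A square is approximated by one node, since
\[
h^{-2}\Big(1-\operatorname{Re}\frac1{1+\im hu}\Big)=\frac{u^2}{1+h^2u^2}
\]
differs from $u^2$ by $\cO(h^2\Lambda^4)$ in $C^1([-\Lambda,\Lambda])$ for $\Lambda\ge1$. All factors have size $d^{\cO(1)}$, so a choice with $1/h=\exp(\tO(1))$ suffices.

Now let $\varphi$ be one of the compactly supported Gevrey functions. One node computes
\[
\omega(u)=\frac2{1+\im u}-1=\exp(-2\im\arctan u),
\]
which lies on the unit circle and satisfies $|\omega'|\le2$. Gevrey classes are preserved by analytic changes of variables, and $\varphi$ vanishes for large $|u|$. So $\varphi$ is a Gevrey function of order two of the angle of $\omega$, on the whole circle. Repeated integration by parts bounds its $j$th Fourier coefficient by $C\exp(-\sqrt{|j|}/C)$. A Fourier sum of degree $\tO(1)$ therefore reaches the required accuracy in $C^1(\bR)$. This sum is evaluated with $\tO(1)$ real multiplications of bounded numbers, which we approximate as above.
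\end{proof}

\end{document}
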